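\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\bR}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\full}{\mathcal E_{\mathrm{full}}}
\newcommand{\batch}{\mathcal E_{\mathrm{batch}}}
\newcommand{\pone}{\mathrm{P@1}^{*}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Negative Mining-aware Mini-batching Can Learn an Encoder\\ from Exponentially Fewer Labelled Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Negative mining-aware mini-batching places similar data points in one batch, so that their labels serve as each other's hard negatives. It was introduced as a cheap substitute for searching the label set. This paper shows that it can be statistically far stronger than any such search. Labels follow a softmax model with known label embeddings and $L$ unknown label biases, and an encoder is judged after the biases are refitted optimally. Suppose that the data are bounded and satisfy a Poincar\'e inequality and a local spread condition. Then the excess loss of a Lipschitz encoder over all $L$ labels is at most a polynomial factor, independent of $L$, times its excess loss on batches of two points drawn from its own clusters. For linear encoders, SGD with periodic re-clustering therefore converges to the global optimum. On an explicit family of tasks it reaches precision@1 of $1-2\delta$ from $(\log L)^{O(1)}$ labelled examples. On the same tasks, every learner that uses $L^{1/2-\delta}$ random or statically clustered examples has precision@1 at most $\delta$, whatever its loss, negatives, architecture and running time. The saving is in labelled examples and gradient steps: forming the batches takes $L^{O(1)}$ unlabelled points.
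\end{abstract}

\section{Introduction}

\textbf{Overview}: Extreme classification (XC) methods score a data point against millions of labels through inner products of embeddings. A loss over all labels is too expensive, so each training step uses a few negatives. The NGAME method of Dahiya et al.~\cite{ngame} obtains them by clustering data points under the current encoder and building mini-batches from the clusters. It was designed to imitate, at lower cost, methods such as ANCE~\cite{ance} that search the labels for hard negatives. In their conclusions, Dahiya et al.\ asked whether the training loss can be tied to the quality of the mined negatives, so that each provably improves the other.

\textbf{Challenges}: The batches depend on the model, so the objective moves during training. A batch also contains almost none of the labels, so a model might look good on its own batches and still be poor overall. The analysis in~\cite{ngame} assumes that the embedding is already good and concludes only approximate stationarity. It also leaves open whether clustering the data points can achieve anything that exact mining over the labels cannot.

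\textbf{Our Contributions}: This paper studies a variant of NGAME, called CLASP, in a softmax model with arbitrary unknown label biases.
\begin{enumerate}
\item \emph{An encoder's own clusters expose its errors.} Its excess loss over all labels and its excess in-batch loss agree up to a polynomial factor that does not involve $L$ (Theorem~\ref{thm:main}). The data must be bounded and satisfy a Poincar\'e inequality. The result covers all Lipschitz encoders when the labels are locally spread, and all label sets when the encoders are linear and the data are locally spread.
\item \emph{The cycle of training and re-clustering converges globally.} For linear encoders under the same conditions, SGD started at zero reaches the optimum of the full softmax loss at a rate independent of $L$ (Theorem~\ref{thm:conv}).
\item \emph{Choosing negatives cannot replace choosing examples.} On a family of nearly noiseless tasks, CLASP succeeds with $(\log L)^{O(1)}$ labelled examples, while every learner fails on $L^{1/2-\delta}$ examples that are random or selected before training (Theorem~\ref{thm:lower}, Corollary~\ref{cor:sep}). The lower bound is information-theoretic. It covers exact hard-negative mining and exact minimization of the full softmax loss on those examples.
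\end{enumerate}

\textbf{Scope}: The results concern the shared encoder, which NGAME trains in its first module. Label biases are refitted by an oracle, for CLASP and its competitors alike. CLASP differs from NGAME in three ways: label embeddings are fixed, the loss cancels the biases, and a randomized clustering replaces balanced $k$-means. The polynomials are large and have not been optimized. No saving in total running time is claimed.

\section{Related Work}

\textbf{Negative Mining}: Negatives may be drawn at random, retrieved from an index over the labels~\cite{ance}, or supplied by the composition of the batch; see~\cite{survey} for a survey. TAS~\cite{tas} clusters the data once before training, whereas NGAME re-clusters as the encoder changes. Batch selection has also been studied as a way to approximate or optimize the full-batch loss on a fixed training set~\cite{gcbs,cho}. The question here is how many examples the training procedure has to see.

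\textbf{Statistical Theory of Contrastive Learning}: Ma and Collins~\cite{ma} prove consistency of ranking losses, and Zhang and Stratos~\cite{zhang} study how hard negatives affect gradient bias. Recent consistency and generalization results~\cite{li,whiteley} work with a fixed negative distribution. Exponential lower bounds are known for noise-contrastive estimation with Gaussian noise~\cite{lee} and for certifying mutual information~\cite{mcallester}. The first concerns one estimator, and the second does not concern ranking. We are not aware of an earlier separation between batching rules that holds against all learners.

The closest precedents for Theorem~\ref{thm:main} are conditional noise-contrastive estimation~\cite{ceylan}, which contrasts a sample with a perturbation of itself, and the work of Koehler et al.~\cite{koehler}, which controls such local objectives through functional inequalities for the distribution being fitted. Here the inequality is needed only for the data points. The labels are discrete and are never perturbed.

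\textbf{Borrowed Ideas}: The loss used below is the pairwise conditional likelihood of Kalbfleisch~\cite{kalbfleisch} and Liang and Qin~\cite{liang}. The use of matched observations to remove nuisance parameters is classical~\cite{neyman,chamberlain}. The lower bound uses Cardell's representation of nested logit models by stable variables~\cite{cardell}. Its amplification by the density Hales--Jewett theorem follows Verbitsky's treatment of parallel repetition~\cite{verbitsky}. Lemma~\ref{lem:gap} adapts a conductance argument of Lov\'asz and Simonovits~\cite{ls}.

\section{CLASP: Training with \underline{CL}ustered \underline{A}nd \underline{S}wapped \underline{P}airs}

\textbf{Notation}: Label $l\in[L]$ has a known embedding $z_l\in\bR^D$ with $\|z_l\|\le1$. Data points $x\in\bR^d$ have law $\mu$. An encoder $u:\bR^d\to\bR^D$ and biases $b\in\bR^L$ define
\[
p_{u,b}(l\mid x)\ \propto\ \exp\big(\ip{u(x)}{z_l}+b_l\big).
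\]
A labelled example is a point $x$ with one label $y$, drawn independently from $p=p_{u^*,b^*}$. The target encoder $u^*$ and the biases $b^*$ are unknown, and $b^*$ is unrestricted. The inverse temperature is absorbed into the encoder. Write $C(x)=\Cov(z_y\mid x)$.

\textbf{Measuring an Encoder}: The excess full softmax loss of $u$, after refitting the biases, is
\[
\full(u)=\min_{b\in\bR^L}\ \E_x\,\mathrm{KL}\big(p(\cdot\mid x)\,\|\,p_{u,b}(\cdot\mid x)\big).
\]
For an arbitrary scoring function $\phi(x,l)$, the refitted precision@1 is
\[
\pone(\phi)=\sup_{b\in\bR^L}\ \Pr\Big[\arg\max_l\big(\phi(x,l)+b_l\big)=y\Big],
\]
where ties are broken by a fixed ordering of the labels. An encoder corresponds to $\phi(x,l)=\ip{u(x)}{z_l}$.

\textbf{The Swap Loss}: Two examples $(x,y)$ and $(x',y')$ incur the loss
\[
\ell(u)=\log\Big(1+\exp\big(-\ip{u(x)-u(x')}{z_y-z_{y'}}\big)\Big).
\]
It asks the true pairing of points and labels to outscore the swapped pairing. The inner product is the sum of the two usual triplet margins, and label biases cancel in this sum. Only the two positive labels are used.

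\textbf{Negative Mining-aware Mini-batching}: Let $\bar u$ be a snapshot of the encoder. To draw a \emph{pair from the clusters of $\bar u$}, draw a random partition of $\bR^D$ and a point $x\sim\mu$. Then draw unlabelled points from $\mu$ until one of them, $x'$, has $\bar u(x')$ in the same cell as $\bar u(x)$. Only $x$ and $x'$ are labelled. The pair is exchangeable, and each point has law $\mu$. The default partition is a uniformly shifted \emph{grid} of cubes with side $1/(2\sqrt D)$. Algorithm~\ref{alg} gives the procedure for linear encoders $u(x)=Wx$.

\begin{algorithm}[t]
\caption{CLASP for linear encoders}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Number of steps $T$, bounds $\beta\ge\|W^*\|_F$ and $R\ge\|x\|$
\STATE Set $W_0=0$, step size $\eta=\beta/(4R\sqrt T)$, refresh interval $\tau=1+\lfloor\sqrt T/(4\beta R)\rfloor$
\FOR{$t=0,\dots,T-1$}
\STATE If $\tau$ divides $t$, refresh the snapshot: $\bar W\leftarrow W_t$
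\STATE Draw a pair from the clusters of $\bar W$, with a fresh partition, and obtain its two labels
\STATE Let $W_{t+1}$ be the projection of $W_t-\eta\nabla\ell(W_t)$ onto $\{\|W\|_F\le\beta\}$
\ENDFOR
\RETURN $\widehat W=\frac1T\sum_{t<T}W_t$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The guarantees hold for any clustering that has small cells and usually keeps very close points together. All proofs are in Appendix~\ref{app}.

\begin{definition}[$r$-good clustering]
A random partition of $\bR^D$ into countably many Borel cells is $r$-good if every cell has diameter at most $1/2$, and any two points at distance at most $r$ share a cell with probability at least $1/2$.
\end{definition}

Necessarily $r\le1/2$. The grid separates $v$ and $v'$ with probability at most $2\sqrt D\|v-v'\|_1\le2D\|v-v'\|$, so it is $\frac1{4D}$-good.

\begin{assumption}[Bounded, connected data]\label{ass:data}
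For some $R,\beta\ge1$, the target $u^*$ is $\beta$-Lipschitz and $\|x\|\le R$ almost surely. Every Lipschitz $f$ satisfies the Poincar\'e inequality $\Var_\mu f\le\E_\mu\|\nabla f\|^2$, where $\|\nabla f\|$ is the local Lipschitz constant.
\end{assumption}

Any finite Poincar\'e constant can be reduced to $1$ by rescaling $x$, at the price of a larger $\beta$.

\begin{assumption}[Local spread]\label{ass:spread}
For some $\lambda>0$, at least one of the following holds.
\begin{enumerate}
\item[(a)] $C(x)\succeq\lambda I$ for almost every $x$.
\item[(b)] The target and the trained encoder are linear, and $\mu$ is a mixture of distributions that each have support of diameter at most $r/\beta$ and covariance $\succeq\lambda I$.
\end{enumerate}
\end{assumption}

Alternative (a) allows nonlinear encoders and data on a manifold. Alternative (b) places no condition on the labels or their biases. It holds, for instance, if the data contain a small independent jitter in every direction.

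Let $\batch(u)=\E[\ell(u)-\ell(u^*)]$ be the excess swap loss on a pair from the clusters of $\bar u$.

\begin{theorem}[In-batch loss controls the full loss]\label{thm:main}
Suppose that the clustering is $r$-good and that Assumptions~\ref{ass:data} and~\ref{ass:spread} hold. Let $u$ and $\bar u$ be $\beta$-Lipschitz, with $\|u(x)-\bar u(x)\|\le1/4$ on the support of $\mu$. Then
\[
\tfrac12\,\batch(u)\ \le\ \full(u)\ \le\ K\cdot\batch(u),
\]
where $K=O(\beta^6R^2/(\lambda r^4))$ under (a) and $K=O(\beta^4R^4/\lambda)$ under (b). The implied constants are absolute.
\end{theorem}

The encoder $u$ need not be close to the target. Hence, for any training rule whose iterates meet these conditions, the expected sum of the full excess losses is at most $K$ times the expected regret on its own batches. For linear encoders, SGD has small regret.

\begin{theorem}[Global convergence]\label{thm:conv}
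Suppose that the clustering is $r$-good, that Assumptions~\ref{ass:data} and~\ref{ass:spread} hold, and that $u^*(x)=W^*x$ with $\|W^*\|_F\le\beta$. Algorithm~\ref{alg} uses $2T$ labelled examples and achieves
\[
\E\,\full(\widehat W)\le\epsilon:=\frac{4K\beta R}{\sqrt T},
\qquad
\E\,\pone(\widehat W)\ge\pone(W^*)-\sqrt{2\epsilon}.
\]
With the grid, finding each partner $x'$ takes at most $(13\beta R)^D$ unlabelled draws in expectation.
\end{theorem}

For the lower bound, a \emph{learner} knows $\mu$, the label embeddings and the distribution of the target. It requests labels for points of its choice, computes without limit, and outputs any scoring function $\phi$. It is \emph{static} if it picks distinct points from an i.i.d.\ pool of size at most $e^{D^2}$ before seeing any label. Random mini-batching and one-time clustering on task-independent features are static, whichever negatives are used afterwards.

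\begin{theorem}[Similar examples are necessary]\label{thm:lower}
Fix $\delta\in(0,1/2)$. For all large $D$ there are a label set with $\log L=(1+o(1))D\log D$, a distribution $\mu$ and a random target $(W^*,b^*)$ with the following properties.
\begin{enumerate}
\item Every target satisfies the hypotheses of Theorem~\ref{thm:conv} for the grid, under alternative (b), with $d,R,\beta,1/\lambda\le D^{O(1)}$. Also $\E\,\pone(W^*)\ge1-\delta$.
\item Every learner that requests at most $L^{1/2-\delta}$ labels has
\[
\E\,\pone(\phi)\le\delta/2+\Pr[\text{two of its requested points are neighbours}].
\]
Neighbours are points that nearly agree in a hidden set of input coordinates (Appendix~\ref{app:lower}).
\item Every static learner that requests at most $L^{1/2-\delta}$ labels has $\E\,\pone(\phi)\le\delta$.
\end{enumerate}
\end{theorem}

In the construction, the target weighs one attribute twice as heavily as another, and the learner must find out which. Label biases vary from region to region, in such a way that a single example has exactly the same law under both answers. Two examples from one region share their biases, which then cancel in the swap. Taking $\epsilon=\delta^2/2$ in Theorem~\ref{thm:conv} gives the separation.

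\begin{corollary}[Exponential separation]\label{cor:sep}
On the tasks of Theorem~\ref{thm:lower}, CLASP attains $\E\,\pone\ge1-2\delta$ with $(\log L)^{O(1)}$ labelled examples and an expected $L^{O(1)}$ unlabelled points. No static learner attains more than $\delta$ with $L^{1/2-\delta}$ labelled examples.
\end{corollary}

Static learners are allowed a larger pool than CLASP uses, since $L^{O(1)}\ll e^{D^2}$. Some polynomial pool is unavoidable: by part 3, even labelling an entire pool of $L^{1/2-\delta}$ points does not suffice.

\section{Conclusions and Future Work}

Clustering data points under the current encoder selects examples as well as negatives. In the model studied here, it makes training converge to the full softmax optimum, and it can supply information that no choice of negatives extracts from random examples. Three questions remain open. The first is whether Theorem~\ref{thm:main} extends to a nonlinear label encoder that is trained jointly. The second is what survives when the softmax model is only approximately correct. The third is the exact trade-off between unlabelled and labelled examples, which would say how much is gained when the pool has about $L$ points.

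\appendix
\section{Theoretical Analysis and Full Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:main}: In-batch Loss Controls the Full Loss}

For $a\in\bR^D$, let $P_a(l)=\exp(\ip a{z_l}+b^*_l-\psi(a))$, where $\psi$ normalizes, and let $C_a=\nabla^2\psi(a)$ be the covariance of $z_l$ under $P_a$. Thus $C(x)=C_{u^*(x)}$. The function $\psi$ is convex and $1$-Lipschitz, so $P_a\ge e^{-2\|a-a'\|}P_{a'}$. A variance is a minimum of mean squared deviations, and hence
\begin{equation}\label{eq:tilt}
0\preceq C_a\preceq I,\qquad C_a\succeq e^{-2\|a-a'\|}C_{a'}.
\end{equation}
Put $\Delta=u^*-u$. For a sampled pair, put $h=\Delta(x)-\Delta(x')$ and $v=u(x)-u(x')$. Then $\|h\|\le4\beta R$ and $\|v\|\le\frac12+\frac14+\frac14=1$.

Step 1 bounds $\batch$ from below by a local quadratic form. Step 2 bounds $\full$ from above by a global one. Step 3 compares the two.

\subsubsection*{Step 1: The Information in One Pair}

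Fix $x,x'$. For labels $l,l'$ define
\[
P=p(l\mid x)\,p(l'\mid x'),\qquad \tilde P=p(l'\mid x)\,p(l\mid x'),\qquad t=\ip v{z_l-z_{l'}},
\]
and define $t^*$ like $t$, with $u^*$ in place of $u$. Then $|t|\le2$ and $P/\tilde P=e^{t^*}$. Let $\sigma$ be the logistic function and $\mathrm{kl}$ the divergence between Bernoulli laws. Symmetrizing over $(l,l')$, the excess loss of the pair is
\begin{equation}\label{eq:pair}
X:=\sum_{l,l'}P\log\frac{\sigma(t^*)}{\sigma(t)}=\frac12\sum_{l,l'}(P+\tilde P)\,\mathrm{kl}\big(\sigma(t^*),\sigma(t)\big).
\end{equation}
For every $b$, this is the conditional divergence between $p$ and $p_{u,b}$ for the order of the two labels, given the unordered pair. By the chain rule it is at most the sum of the divergences at $x$ and at $x'$. This proves $\batch\le2\full$.

For the lower bound, we use the Hellinger bound
\[
\mathrm{kl}(s,s')\ \ge\ 1-\big(\sqrt{ss'}+\sqrt{(1-s)(1-s')}\big)^2=\big(\sqrt{s(1-s')}-\sqrt{s'(1-s)}\big)^2.
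\]
Since $\sigma(\pm t)=e^{\pm t/2}/(2\cosh(t/2))$, equation \eqref{eq:pair} gives
\[
X\ \ge\ \frac1{4\cosh1}\sum_{l,l'}\Big(\sqrt{Pe^{-t/2}}-\sqrt{\tilde Pe^{t/2}}\Big)^2.
\]
Let $a=u^*(x)-v/2$, so that $a-h=u^*(x')+v/2$. Then
\[
Pe^{-t/2}=\gamma\,P_a(l)P_{a-h}(l'),\qquad \tilde Pe^{t/2}=\gamma\,P_a(l')P_{a-h}(l),
\]
where $\gamma=\sum Pe^{-t/2}\ge e^{-1}$. The sum of squares therefore equals $2\gamma(1-e^{-J(1)})$, where
\[
J(s)=\psi(a)+\psi(a-sh)-2\psi(a-sh/2).
\]
By convexity of $\psi$, the function $J$ is nondecreasing for $s\ge0$. Take $s=1/\max(1,\|h\|)$ and $c=a-sh/2$. For independent $l,l'\sim P_c$,
\[
e^{J(s)}=\E\cosh\big(s\ip h{z_l-z_{l'}}/2\big)\ \ge\ 1+V/4,\qquad V:=s^2h^\top C_ch\le1.
\]
Thus $1-e^{-J(1)}\ge V/5$ and $X\ge V/(5(e^2+1))$. Also $\|c-u^*(x)\|\le1$, so $C_c\succeq e^{-2}C(x)$ by \eqref{eq:tilt}. Using $5e^2(e^2+1)<310$ and $s\ge1/(4\beta R)$, and averaging over the pair,
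\begin{equation}\label{eq:local}
\batch(u)\ \ge\ \frac{\E[h^\top C(x)h]}{4960\,\beta^2R^2}.
\end{equation}

\subsubsection*{Step 2: Refitting the Biases}

Let $\pi$ be the joint law of $(x,y)$. Let $f(x,l)$ differ from $\ip{\Delta(x)}{z_l}$ by a bounded function of $x$ plus a function of $l$. We claim that
\begin{equation}\label{eq:global}
\full(u)\le\sup_{\pi'}\E_{\pi'}f^2,
\end{equation}
where $\pi'$ ranges over all laws with the same two marginals as $\pi$.

The scores are bounded and every label has positive probability. So the objective defining $\full$ is coercive in $b$ modulo constants, and it has a minimizer. The first-order condition says that $\pi'=\mu\otimes p_{u,b}$ has the same label marginal as $\pi$. Now $\log(\pi/\pi')-f$ is a function of $x$ plus a function of $l$, so it integrates to zero against $\pi-\pi'$. The symmetrized divergence is therefore
\[
H:=\int(\pi-\pi')\log\frac\pi{\pi'}=\int(\pi-\pi')f.
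\]
By Cauchy--Schwarz and the inequality $(s-s')\log(s/s')\ge2(s-s')^2/(s+s')$,
\[
H^2\le\int\frac{(\pi-\pi')^2}{\pi+\pi'}\cdot\int(\pi+\pi')f^2\le\frac H2\big(\E_\pi f^2+\E_{\pi'}f^2\big).
\]
Since $\full(u)\le H$, the claim follows.

\subsubsection*{Step 3: From Local to Global}

\emph{Alternative (a).} Take $f=\ip{\Delta(x)-\E\Delta}{z_l}$ in \eqref{eq:global}. This gives $\full(u)\le\E\|\Delta-\E\Delta\|^2$. Applying Lemma~\ref{lem:gap} to each coordinate of $\Delta$,
\[
\full(u)\le O\big((\beta/r)^4\big)\,\E\|h\|^2\le O\big((\beta/r)^4/\lambda\big)\,\E[h^\top C(x)h].
\]
Together with \eqref{eq:local}, this gives the stated value of $K$.

\emph{Alternative (b).} Now $\Delta$ is a matrix and $h=\Delta(x-x')$. Let $\mu_i$ be the mixture component from which $x$ is drawn, and let $\bar C_i=\E_{\mu_i}C$. On one component $u^*$ varies by at most $r\le1/2$, so $C(x)\succeq e^{-1}\bar C_i$ by \eqref{eq:tilt}.

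Identify each cell with its preimage $A$ under $\bar u$. Given $i$, the partition and the cell, $x'$ is independent of $x$. So, given $i$ and the partition,
\begin{align*}
\E[(x-x')(x-x')^\top]\ &\succeq\ \sum_A\mu_i(A)\Cov_{\mu_i}(x\mid A)\\
&\succeq\ \frac12\iint\mathbf 1[x,\tilde x\text{ share a cell}]\,(x-\tilde x)(x-\tilde x)^\top\,d\mu_i(x)\,d\mu_i(\tilde x),
\end{align*}
where the second step uses $\mu_i(A)\le1$. Two points of one component share a cell with probability at least $1/2$. Averaged over the partition, the last matrix is thus $\succeq\frac12\Cov(\mu_i)\succeq\frac\lambda2I$. Hence
\begin{equation}\label{eq:trace}
\E[h^\top C(x)h]\ \ge\ \frac\lambda{2e}\tr\big(\Delta^\top\E[C(x)]\,\Delta\big).
\end{equation}

Next let $\Sigma=\Cov(z_y)$ and $m(x)=\E[z_y\mid x]$. For a vector $w$, the gradient of $\ip w{m(x)}$ is $W^{*\top}C(x)w$. By \eqref{eq:tilt}, its squared norm is at most $\beta^2w^\top C(x)w$. The law of total variance and the Poincar\'e inequality give
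\[
\Sigma=\E\,C(x)+\Cov(m(x))\preceq(1+\beta^2)\,\E\,C(x).
\]
Finally, take $f=\ip{\Delta x}{z_l-\E z_y}$ in \eqref{eq:global}. Then $f^2\le R^2\|\Delta^\top(z_l-\E z_y)\|^2$, whose mean depends only on the label marginal. So
\[
\full(u)\le R^2\tr(\Delta^\top\Sigma\Delta)\le2\beta^2R^2\tr\big(\Delta^\top\E[C(x)]\,\Delta\big).
\]
Combining this with \eqref{eq:local} and \eqref{eq:trace} gives $K=O(\beta^4R^4/\lambda)$. \qed

\subsection{Proof of Theorem~\ref{thm:conv}: CLASP Converges to the Global Optimum}

The loss $\ell_t$ at step $t$ is convex in $W$, and $\|\nabla\ell_t\|_F\le\|z_y-z_{y'}\|\,\|x-x'\|\le4R$. Each step therefore moves $W$ by at most $\beta/\sqrt T$. The snapshot is at most $\tau-1$ steps old, so $\|(W_t-\bar W)x\|\le1/4$. All iterates are $\beta$-Lipschitz. Theorem~\ref{thm:main} now gives
\[
\E[\ell_t(W_t)-\ell_t(W^*)\mid\text{past}]\ \ge\ \full(W_t)/K.
\]
As in~\cite{zinkevich}, convexity and the fact that projection is a contraction give
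\[
\ell_t(W_t)-\ell_t(W^*)\le\frac{\|W_t-W^*\|_F^2-\|W_{t+1}-W^*\|_F^2}{2\eta}+8\eta R^2.
\]
The sum over $t$ is at most $\beta^2/(2\eta)+8\eta R^2T=4\beta R\sqrt T$. The function $\full(W)$ is convex, as a partial minimum of a jointly convex function. This proves $\E\,\full(\widehat W)\le\epsilon$.

Predicting the mode of a distribution $p'$, when labels follow $p$, loses at most $\|p-p'\|_1$ in accuracy. Pinsker's and Jensen's inequalities then give the bound on $\pone$.

Given the partition, the expected number of draws needed to find $x'$ is $\sum_A\mu(A)/\mu(A)$, the number of cells of positive mass. These cells lie in a ball of radius $\beta R+\frac12$, which has volume at most $(2\pi e/D)^{D/2}(\beta R+\frac12)^D$. Each cell has volume $(4D)^{-D/2}$. So there are at most $(13\beta R)^D$ of them. \qed

\subsection{Proof of Theorem~\ref{thm:lower}: Similar Examples are Necessary}\label{app:lower}

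For $\alpha\in(0,1)$, an \emph{$\alpha$-stable} variable is a positive variable $\xi$ with $\E e^{-t\xi}=e^{-t^\alpha}$. Lemma~\ref{lem:stable} lists the properties that we use.

\subsubsection*{Step 1: A Gadget that Hides One Bit}

Fix $\kappa>1$. A gadget has an input $a\in[0,1]^2$, four outputs $g\in\{0,1\}^2$ and a hidden bit $\theta$. Let $\Lambda_0=\mathrm{diag}(2,1)$ and $\Lambda_1=\mathrm{diag}(1,2)$. Take independent $\frac12$-stable variables $\xi_0,\xi_1$ and $\frac1\kappa$-stable variables $\zeta_g$, and set
\[
B(g)=\log\xi_{g_{1+\theta}}+\kappa^{-1}\log\zeta_g,\qquad
S(a,g)=\ip{\Lambda_\theta a}g+B(g),\qquad
\Omega=\sum_ge^{\kappa S(a,g)}.
\]
Draw $G$ with probabilities $e^{\kappa S(a,g)}/\Omega$, and let $g^\circ(a)=\arg\max_gS(a,g)$. The gadget has three properties.

\emph{(G1) There is a deterministic $N_\theta(a)>0$ such that the law of $(G,\Omega/N_\theta(a))$ does not depend on $\theta$.}

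Take $\theta=0$. Condition on $\xi_0,\xi_1$ and apply Lemma~\ref{lem:stable}(i) to the $\zeta_g$. Then $G$ has probabilities proportional to $\xi_{g_1}e^{2a_1g_1+a_2g_2}$, and
\[
\Omega=\big((1+e^{a_2})(\xi_0+e^{2a_1}\xi_1)\big)^\kappa\zeta,
\]
where $\zeta$ is $\frac1\kappa$-stable and independent of $(\xi_0,\xi_1,G)$. Now apply the lemma to $\xi_0,\xi_1$ with weights $1,e^{a_1}$. It follows that $\Pr[G=g]\propto e^{\ip ag}$ and
\[
\Omega=\big((1+e^{a_2})(1+e^{a_1})^2\big)^\kappa\,\xi^\kappa\zeta,
\]
where $\xi$ is $\frac12$-stable and $G,\xi,\zeta$ are independent. For $\theta=1$ the two coordinates exchange roles, which changes only the deterministic factor.

\emph{(G2) For uniform $a$, $\Pr[G\ne g^\circ(a)]\to0$ as $\kappa\to\infty$.}

By Lemma~\ref{lem:stable}(iii), $B$ converges in law to a vector with an everywhere positive density on $\bR^4$. So the gap between the two largest scores converges in law to an almost surely positive variable. It remains to note that $\Pr[G\ne g^\circ(a)]\le3\,\E e^{-\kappa\cdot\mathrm{gap}}$.

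\emph{(G3) Two inputs can be ambiguous.}

Let $\theta,a,\tilde a$ be uniform and independent. Call the gadget \emph{ambiguous} if
\begin{gather*}
a\in[0.9,1]\times[0,0.1],\qquad \tilde a\in[0,0.1]\times[0.9,1],\\
1.3<B(00)-B(11)<1.7,\qquad B(01),B(10)<B(00)-3.
\end{gather*}
The conditions on $B$ define a nonempty open set. So this event has probability at least an absolute constant $c_0>0$ for all large $\kappa$. They are also symmetric in the two coordinates of $g$, so the event is independent of $\theta$, even given $a$ and $\tilde a$.

On this event the outputs $01$ and $10$ never win. If $\theta=0$, then $\ip{\Lambda_0a}{(1,1)}\ge1.8$ and $\ip{\Lambda_0\tilde a}{(1,1)}\le1.2$, so $(g^\circ(a),g^\circ(\tilde a))=(11,00)$. If $\theta=1$, the two outputs are swapped.

\subsubsection*{Step 2: The Tasks}

We use the density Hales--Jewett theorem~\cite{dhj}: for every finite alphabet $\mathcal A$ and every $\varepsilon>0$ there is $k_0$ such that, for $k\ge k_0$, every subset of $\mathcal A^k$ of density at least $\varepsilon$ contains a combinatorial line. A line is obtained by fixing the letters outside a nonempty set of positions, and letting the positions in that set take each letter of $\mathcal A$ together.

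Take $k_0$ for $|\mathcal A|=4$ and $\varepsilon=\delta/10$. Choose $M$ so that $\Pr[\mathrm{Bin}(M,c_0)<k_0]\le\delta/10$. Then choose $\kappa$ so large that (G3) holds and $M\Pr[G\ne g^\circ(a)]\le\delta/10$. These constants depend only on $\delta$. Let $q=D-2M\to\infty$.

The data point $x$ is uniform on $[0,1]^d$, where $d=q^5+2M$. Its last $2M$ coordinates are gadget inputs $a^1,\dots,a^M$. The others form $q$ groups of size $q^4$. A label is $l=(c,g^1,\dots,g^M)$, with a \emph{region} $c\in\{0,\dots,q\}^q$ and outputs $g^m\in\{0,1\}^2$. Its embedding is $z_l=(c/q,g^1,\dots,g^M)/\sqrt D$. Thus $\|z_l\|\le1$ and $L=4^M(q+1)^q$.

The target is drawn as follows.
\begin{itemize}
\item Choose one coordinate $j_i$ from each group, uniformly and independently. Put $w(x)=q\,(x_{j_1},\dots,x_{j_q})$.
\item Choose independent uniform bits $\theta_1,\dots,\theta_M$.
\item For every region $c$ and every $m$, draw an independent gadget with bit $\theta_m$. Denote its biases by $B^{c,m}$ and its scores by $S^{c,m}$.
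\end{itemize}
The score of label $l$ is
\begin{equation}\label{eq:score}
-q^5\|w(x)-c\|^2+\kappa\sum_{m=1}^MS^{c,m}(a^m,g^m).
\end{equation}
Up to a function of $x$, this equals $\ip{W^*x}{z_l}+b_l^*$. The matrix $W^*$ has $q$ entries equal to $2q^7\sqrt D$ and $2M$ further entries of size at most $2\kappa\sqrt D$. So we may take $\beta=3D^8$ and $R=\sqrt d$. The cube has Poincar\'e constant $1/\pi^2$. Cutting it into subcubes of side $1/k$, with $k=\lceil4D\beta\sqrt d\,\rceil$, verifies Assumption~\ref{ass:spread}(b) with $\lambda=1/(12k^2)$.

Let $c(x)$ be the region nearest to $w(x)$, and let $\mathcal N(x)=\{c:\|w(x)-c\|_\infty<1\}$. Two points are \emph{neighbours} if $\|w(x)-w(x')\|_\infty<2$. Otherwise $\mathcal N(x)$ and $\mathcal N(x')$ are disjoint.

By Lemma~\ref{lem:stable}(ii) and a union bound, with probability $1-o(1)$ every $|B^{c,m}(g)|$ is at most $q^2$. On this event the second term of \eqref{eq:score} is $O(q^2)$, which has two consequences.

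First, every $c\notin\mathcal N(x)$ has $\|w(x)-c\|^2\ge\|w(x)-c(x)\|^2+3/4$. So, for every $x$,
\begin{equation}\label{eq:trunc}
\Pr[\text{the region of }y\text{ is not in }\mathcal N(x)\mid x]\le L\,e^{-3q^5/4+O(q^2)}\le e^{-q^4}.
\end{equation}

Second, with probability at least $1-2/q$, every coordinate of $w(x)$ is at distance at least $q^{-2}$ from the half-integers. Every $c\ne c(x)$ then loses at least $2q^3$ in the first term of \eqref{eq:score}. So the region of $y$ is $c(x)$ with probability $1-o(1)$.

Define the \emph{reference label} $y^\circ(x)$ to have region $c(x)$ and the maximizing outputs $g^\circ(a^m)$ of that region's gadgets. By the choice of $\kappa$,
\begin{equation}\label{eq:ref}
\Pr[y\ne y^\circ(x)]\le\delta/10+o(1),
\end{equation}
where the probability includes the target. Since $\pone(W^*)$ is the Bayes accuracy, this proves part 1.

\subsubsection*{Step 3: Without Neighbours the Bits Stay Hidden}

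Draw test points $x,\tilde x\sim\mu$ independently of everything else. For $\omega\in\{0,1\}^M$, let $x_\omega$ be $x$ with $a^m$ replaced by $\tilde a^m$ whenever $\omega_m=1$. Each $x_\omega$ has law $\mu$, and all have the same nearest region $c^\circ=c(x)$.

Let $F$ be the maximum, over $b\in\bR^L$, of the fraction of $\omega$ for which $\phi+b$ predicts $y^\circ(x_\omega)$ at $x_\omega$. Moving the supremum over $b$ inside the expectation and using \eqref{eq:ref},
\begin{equation}\label{eq:F}
\E\,\pone(\phi)\le\E F+\delta/10+o(1).
\end{equation}
The variable $F$ involves the gadget biases only in region $c^\circ$. We now change the experiment twice.

First, answer each request from the softmax restricted to the regions in $\mathcal N(\cdot)$. By \eqref{eq:trunc}, this changes the experiment by $o(1)$ in total variation, since there are $n\le L$ requests.

Second, answer each request using fresh copies of the biases of those regions, with the same bits. Use another fresh copy for the biases of $c^\circ$ in $F$. Revealing biases only when they are needed couples the two experiments. They agree unless two requested points are neighbours, or $c^\circ$ lies in $\mathcal N(\cdot)$ of a requested point. Each such set has at most $2^q$ regions. Given the target and the requests, $c^\circ$ takes each value with probability at most $q^{-q}$. So the latter event has probability at most $n(2/q)^q=o(1)$.

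In the final experiment, a request at a point $x'$ can be answered in three stages. Draw $(G^{c,m},\Omega^{c,m})$ for all $c\in\mathcal N(x')$ and all $m$. Choose $c$ with probability proportional to $e^{-q^5\|w(x')-c\|^2}\prod_m\Omega^{c,m}$. Return $(c,G^{c,1},\dots,G^{c,M})$. The factors $N_{\theta_m}$ are common to all regions and cancel. By (G1), the law of the answer does not depend on the bits. Hence $(\phi,x,\tilde x,j_1,\dots,j_q)$ is independent of the bits and of the biases used in $F$.

\subsubsection*{Step 4: No Scoring Function Serves Many Bit Patterns}

We show that $\E F\le\delta/5$ in the final experiment. Suppose that one bias vector makes $\phi$ predict $l$ at $x$ and $l'\ne l$ at $x'$. Then
\begin{equation}\label{eq:mono}
\phi(x,l)+\phi(x',l')>\phi(x,l')+\phi(x',l).
\end{equation}
Indeed, adding the two comparisons cancels the biases, and the fixed tie-breaking order makes one of them strict.

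The $M$ gadgets of region $c^\circ$ are independently ambiguous for $(a^m,\tilde a^m)$. Their number $k$ is therefore at least $k_0$, except with probability $\delta/10$. Condition on $\phi$, the test points, the coordinates $j_i$, the set of ambiguous gadgets, and the bits and biases of the other gadgets. By (G3), the bits $\theta\in\{0,1\}^k$ of the ambiguous gadgets are still uniform.

Fix the coordinates of $\omega$ at the other gadgets. This leaves $2^k$ points $x_\omega$, now indexed by $\omega\in\{0,1\}^k$. By (G3), there are distinct labels $l_v$, $v\in\{0,1\}^k$, not depending on $\theta$, such that
\[
y^\circ(x_\omega)=l_{\omega\oplus\theta}.
\]
For each $\theta$, choose a bias vector $b_\theta$ that gets as many of these $2^k$ points right as possible. Let
\[
A=\{(\omega,v):\ \phi+b_{\omega\oplus v}\text{ predicts }l_v\text{ at }x_\omega\}\ \subseteq\ (\{0,1\}^2)^k.
\]
The density of $A$ is the best achievable fraction of correct predictions, averaged over $\theta$.

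Suppose that $A$ contains a combinatorial line. Its four points are $(\omega,v)$, $(\omega',v')$, $(\omega,v')$ and $(\omega',v)$, where $\omega\oplus\omega'=v\oplus v'\ne0$. The first two use the same bias vector, and so do the last two. Applying \eqref{eq:mono} to both couples gives two opposite strict inequalities, a contradiction.

So $A$ has density below $\delta/10$ whenever $k\ge k_0$. Averaging over the fixed coordinates of $\omega$ and over the conditioning gives $\E F\le\delta/5$. With \eqref{eq:F} and Step 3,
\[
\E\,\pone(\phi)\le3\delta/10+o(1)+\Pr[\text{two requested points are neighbours}],
\]
which proves part 2.

\subsubsection*{Step 5: Static Learners Find No Neighbours}

Two independent points differ by less than $2/q$ in a given coordinate with probability at most $4/q$. By the Chernoff bound, they do so in at least $8q^3$ of the $q^4$ coordinates of a group with probability at most $e^{-4q^3/3}$. There are at most $e^{2D^2}$ pairs in the pool and $q$ groups. With probability $1-o(1)$, this happens for no pair and no group.

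A static learner selects its points independently of $j_1,\dots,j_q$. For such a pool, two selected points are therefore neighbours with probability at most $(8/q)^q$. A union bound over the selected pairs gives $L^{1-2\delta}(8/q)^q=o(1)$. Part 3 now follows from part 2. \qed

\subsection{Supporting Results}

\begin{lemma}[Clustered pairs have a spectral gap]\label{lem:gap}
Let Assumption~\ref{ass:data} hold, let $\bar u$ be $\beta$-Lipschitz, and let the clustering be $r$-good. A pair from the clusters of $\bar u$ satisfies $\Var_\mu f\le O((\beta/r)^4)\,\E(f(x)-f(x'))^2$ for every $f\in L^2(\mu)$.
\end{lemma}

\begin{proof}
The step from $x$ to $x'$ is a Markov kernel $Q$ that is reversible for $\mu$. On cells of zero mass, let it draw $x'$ from $\mu$. Put $\rho=r/\beta\le1$. Points within distance $\rho$ share a cell with probability at least $1/2$, so their transition laws differ by at most $1/2$ in total variation.

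For a set $S$, let $\Phi=\Pr[x\in S,\,x'\notin S]$, and define
\[
S_1=\{x\in S:Q(x,S)>3/4\},\qquad S_2=\{x\notin S:Q(x,S)<1/4\}.
\]
These sets are at distance at least $\rho$. By Markov's inequality and reversibility, the remaining set $S_3$ has $\mu(S_3)\le8\Phi$.

Let $g$ be $2-3\,\mathrm{dist}(\cdot,S_1)/\rho$, clipped to $[0,1]$. It is $(3/\rho)$-Lipschitz, equals $1$ near $S_1$ and equals $0$ near $S_2$. The Poincar\'e inequality gives
\[
\mu(S)\mu(S^c)\le2\Var g+2\,\E(\mathbf 1_S-g)^2\le(18/\rho^2+2)\,\mu(S_3)\le160\,\Phi/\rho^2.
\]
Cheeger's inequality for reversible kernels~\cite{lawler} states that if $\Phi\ge\gamma\,\mu(S)\mu(S^c)$ for all $S$, then $\frac12\E(f(x)-f(x'))^2\ge\frac{\gamma^2}8\Var f$. Apply it with $\gamma=\rho^2/160$.
\end{proof}

\begin{lemma}[Classical properties of stable variables]\label{lem:stable}
Let $\xi,\xi_1,\dots,\xi_k$ be independent $\alpha$-stable variables.
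\begin{enumerate}
\item[(i)] For $w_1,\dots,w_k>0$ with sum $w$, let $Z=\sum_iw_i^{1/\alpha}\xi_i$, and draw $I$ with probabilities $w_i^{1/\alpha}\xi_i/Z$. Then $I$ and $Z$ are independent, $\Pr[I=i]=w_i/w$, and $Z$ has the law of $w^{1/\alpha}\xi$.
\item[(ii)] $\Pr[|\log\xi|>t]\le3e^{-\alpha t}$ for $t>0$.
\item[(iii)] As $\alpha\to0$, the variable $\alpha\log\xi$ converges in law to a standard Gumbel variable.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\E e^{-tZ}=e^{-wt^\alpha}$, which identifies the law of $Z$. Differentiating the Laplace transform of $\xi_i$ gives
\[
\E[\mathbf 1_{I=i}\,Ze^{-tZ}]=\E[w_i^{1/\alpha}\xi_ie^{-tZ}]=\alpha w_it^{\alpha-1}e^{-wt^\alpha}.
\]
Integrating over $t\ge t_0$ gives $\E[\mathbf 1_{I=i}\,e^{-t_0Z}]=(w_i/w)\,\E e^{-t_0Z}$ for all $t_0\ge0$, as required.

(ii) Markov's inequality applied to $1-\exp(-e^{-t}\xi)$ gives $\Pr[\xi>e^t]\le e^{-\alpha t}/(1-e^{-1})$. Applied to $\exp(-e^t\xi)$, it gives $\Pr[\xi<e^{-t}]\le\exp(1-e^{\alpha t})\le e^{-\alpha t}$.

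(iii) Let $E$ be an independent standard exponential variable. Then $\Pr[(E/\xi)^\alpha>t]=\E e^{-t^{1/\alpha}\xi}=e^{-t}$. So $\alpha\log\xi-\alpha\log E$ is standard Gumbel for every $\alpha$, and $\alpha\log E\to0$.
\end{proof}

\end{document}
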